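\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Detecting Koopman Invariant Sub-dictionaries\\ at the Optimal Leakage Threshold via Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearly Koopman-invariant sub-dictionary appears as a nearly closed set of the Markov chain obtained by row-normalizing the Extended Dynamic Mode Decomposition (EDMD) matrix. Hong, Li, Colbrook and Lyu proved that personalized PageRank (PPR) finds such a set if its leakage is small, using order $n^3\log n$ samples for a dictionary of size $n$. We determine the best possible leakage bound. For every internal chain and seed set it equals $\kappa/(1+\kappa)$, where $\kappa$ is an explicit cut parameter. A polynomial-time peeling rule succeeds below this value, and at this value the set can be unidentifiable. The threshold is always at least twice the earlier one and can be exponentially larger. Under the earlier hypotheses, a regularized version of the rule reduces the factor $n^3\log n$ to $\log n$ for orthonormal dictionaries, which is minimax optimal, and to $N\log n$ for general dictionaries, where $N$ is the size of the set. We also give sample bounds up to the threshold, optimal up to logarithmic factors for orthonormal dictionaries. These guarantees cover mixing stochastic and chaotic trajectories. For PageRank itself we find the exact worst-case detection condition, and we show that EDMD followed by PPR has worst-case sample complexity of order $n^2$.
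\end{abstract}

\section{Introduction}

A nonlinear system $x_{k+1}=F(x_k)$ acts linearly on functions of the state through the Koopman operator $\mathcal Kf=f\circ F$. Extended Dynamic Mode Decomposition (EDMD)~\cite{WKR} estimates from snapshot pairs the compression of $\mathcal K$ to the span of a finite dictionary. The resulting linear model is reliable when that span is nearly invariant. Since a suitable span is rarely known in advance, one often starts with many candidate observables and tries to keep a few.

\paragraph{The detection problem.}
Hong, Li, Colbrook and Lyu~\cite{HLCL} turn the EDMD matrix of $n$ observables into a Markov chain. They look for a block of $N$ observables that contains given seeds and that the chain leaves with probability at most $\epsilon$ per step. Their main theorem~\cite[Theorem~3]{HLCL} shows that personalized PageRank (PPR) with damping $\alpha$ ranks the block first if
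\begin{equation}\label{eq:old}
\epsilon<\frac{1-\alpha}{4\alpha}\,\Delta_\alpha ,
\end{equation}
where $\Delta_\alpha$ is the smallest PPR score in the block once the leakage is removed. For independent samples they obtain detection from order $n^3\log n/\Delta_{1/2}^2$ pairs~\cite[Corollary~4.1]{HLCL}. The gap $\Delta_\alpha$ is at most $1/N$ and can be exponentially small in $N$, and the sample bound is largest for the large dictionaries that most need pruning. We therefore ask: \emph{how much leakage can any method tolerate, and how many samples does it need?}

\paragraph{Our approach.}
PPR scores an observable by how often a walk from the seeds visits it. An indispensable observable may be visited rarely, simply because it is far from the seeds. We instead score an observable by the \emph{least leakage that can be achieved without it}. This is a minimum over exponentially many sets, but greedy peeling computes it exactly. The score separates the block from the rest using only the rows inside the block. Those rows are nearly sparse, so they can be estimated from far fewer than $n$ samples.

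\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The optimal leakage threshold.} We replace \eqref{eq:old} by $\epsilon<\kappa_1/(1+\kappa_1)$ and prove that this cannot be improved, by any method, for any internal chain (Theorem~\ref{thm:main}). In the example of Section~\ref{sec:example} the threshold is $1/3$, while PPR can fail for every $\alpha$ at leakage $2^{1-N}$.
\item \textbf{Exact conditions for PageRank.} We replace both sufficient conditions of~\cite[Theorem~3]{HLCL}, for standard PageRank (PR) and for PPR, by necessary and sufficient conditions for worst-case detection (Theorem~\ref{thm:ppr}).
\item \textbf{Logarithmic sample complexity.} Under the hypotheses of~\cite[Corollary~4.1]{HLCL} we reduce the factor $n^3$ to $N$, and to $1$ for orthonormal dictionaries. A second bound holds all the way to the threshold (Theorem~\ref{thm:upper}). Both apply to mixing stochastic and deterministic trajectories, two settings left open in~\cite{HLCL}.
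\item \textbf{Lower bounds.} For orthonormal dictionaries the first sample bound is minimax optimal, and the second is optimal up to logarithmic factors (Theorem~\ref{thm:lower}). The unmodified algorithm of~\cite{HLCL} needs order $n^2$ samples in the worst case, and that many suffice (Theorem~\ref{thm:quadratic}).
\end{enumerate}

\subsection{Related work}

\paragraph{Invariant subspaces and finite-data EDMD.}
The closest work is~\cite{HLCL}, from which we take the chain on observables, the notion of leakage and the detection problem. We know of no later improvement of its detection guarantees. Subspace decomposition~\cite{HC}, pruning by principal angles and vectors~\cite{Conradie,SC} and filtered EDMD~\cite{CMT} work with linear combinations of dictionary functions, whereas the goal here is a subset. Fassler, Morris, Bramburger and Brugiapaglia~\cite{FMBB} bound the Frobenius error of sparse EDMD in the undersampled regime, for bounded orthonormal dictionaries and independent samples. They do not treat the selection problem. Our estimation step is a form of the Dantzig selector~\cite{CT} and the matrix uncertainty selector~\cite{RT}. Its analysis follows those papers and the entrywise analysis for autoregressions in~\cite{HLL}.

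\paragraph{Peeling, PageRank, and lower bounds.}
That greedy deletion solves monotone bottleneck problems is classical in the theory of graph cores~\cite{MB,BZ}; see~\cite{Epp} for a general account. Lemma~\ref{lem:peel} is the version with query nodes due to Sozio and Gionis~\cite{SG}. What is new here is the score built from it, its optimality for detection, and its comparison with PPR. Theorem~\ref{thm:ppr} uses the view of PageRank optimization as a Markov decision problem~\cite{FABG,BG}, which in our setting can be solved in closed form. Cole~\cite{Cole} recovers the blocks of a perturbed direct sum of irreducible chains under a singular value gap; our internal chain may be reducible, and the rows outside the block are arbitrary. Our sample lower bounds use Fano's inequality and the moment-matching method of~\cite{LNS,CL}.

\section{Algorithm}

\paragraph{Koopman operator and EDMD.}
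Let $\Psi=[\psi_1,\dots,\psi_n]$ be a row of complex observables, linearly independent in $L^2(\mu)$. (Our $n$ is the $\tilde N$ of~\cite{HLCL}.) We observe $M$ pairs $(x^{(m)},y^{(m)})$, each distributed as $(x,y)$, where $x\sim\mu$ and $y$ is either $F(x)$ or a draw from a Markov kernel at $x$. Put
\[
G=\E[\Psi(x)^*\Psi(x)],\qquad H=\E[\Psi(x)^*\Psi(y)],\qquad K=G^{-1}H,
\]
and let $\hat G,\hat H$ be the corresponding sample means. The EDMD matrix is $\hat G^{-1}\hat H$ when $\hat G$ is invertible. We write $\lmin$ for the least eigenvalue of $G$, and $\theta_u=K\e_u$, $r_u=\|\theta_u\|_1$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

Let $\mathcal R$ take entrywise moduli and divide each row by its sum; a zero row becomes a self-loop. The population chain on $[n]=\{1,\dots,n\}$ is $\mathcal R(K^\tp)$.

\paragraph{Blocks and personalized PageRank.}
Let $P$ be any row-stochastic matrix on $[n]$. We write $P[u,T]$ for the part of row $u$ indexed by $T$, and $P(u,T)$ for its sum. Fix a seed set $S$ and a block $B$ with $\emptyset\ne S\subsetneq B\subsetneq[n]$ and $|B|=N$. The \emph{leakage} and the \emph{internal chain} of $B$ are
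\[
\epsilon=\max_{u\in B}P(u,B^c),\qquad Q[u,v]=\frac{P[u,v]}{P(u,B)}\quad(u,v\in B),
\]
and we assume $\epsilon<1$. In~\cite{HLCL} these are $\|P^{12}\|_\infty$ and $P^{11,(0)}$. A score \emph{detects} $B$ if it is strictly larger at every point of $B$ than at every point of $B^c$.

For a probability vector $s$ and $\alpha\in(0,1)$, the PageRank vector of $P$ is $\pi^\tp=(1-\alpha)s^\tp(I-\alpha P)^{-1}$. PR takes $s$ uniform on $[n]$ and PPR takes $s$ uniform on $S$. Let $q^\alpha$ be the PPR vector of $Q$ and let $\Delta_\alpha=\min_{i\in B}q^\alpha(i)$. We call the algorithm of~\cite{HLCL}, which ranks by the PPR vector of $\mathcal R((\hat G^{-1}\hat H)^\tp)$, \emph{EDMD+PPR}.

\paragraph{Algorithm: sparse EDMD and peeling.}
For $p\in\{1,\infty\}$ define
\begin{equation}\label{eq:score}
L_p(A)=\max_{u\in A}\|P[u,A^c]\|_p,\qquad
\phi_p(v)=\min\bigl\{L_p(A):S\subseteq A\subseteq[n]\setminus\{v\}\bigr\},
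\end{equation}
with $\phi_p=+\infty$ on $S$. Thus $L_1(A)$ is the leakage of $A$, and $L_\infty(A)$ is the weight of the heaviest edge leaving $A$. We call $\phi_p$ the \emph{omission score}.

\begin{algorithm}[ht]
\caption{Sub-dictionary selection by omission scores}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} Dictionary, data, seeds $S$, size $N$, tolerance $\tau\ge0$, and $p\in\{1,\infty\}$.
\STATE \textbf{Step 1:} For each $u\in[n]$, let $(\hat\theta_u,\hat t_u)$ minimize $t$ subject to
\[
\|\theta\|_1\le t,\qquad \|\hat G\theta-\hat H\e_u\|_\infty\le\tau(1+t).
\]
\STATE \textbf{Step 2:} Form $\hat P=\mathcal R([\hat\theta_1,\dots,\hat\theta_n]^\tp)$ and use it as $P$ in \eqref{eq:score}.
\STATE \textbf{Step 3:} For each $v\notin S$, start from $A=[n]\setminus\{v\}$ and repeat: record $L_p(A)$; choose $u\in A$ attaining it; stop if $u\in S$, and otherwise delete $u$ from $A$. The score of $v$ is the least recorded value. Seeds have score $+\infty$.
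\STATE \textbf{Output:} The $N$ observables of highest score, and EDMD refitted on them.
\end{algorithmic}
\end{algorithm}

Step~1 is a convex program, and a linear one for real dictionaries. It is always feasible, since the normal equations have a solution. It returns the EDMD matrix when $\tau=0$ and $\hat G$ is invertible, but it does not need $M\ge n$. Step~3 computes $\phi_p$ exactly in $O(n^3)$ operations (Lemma~\ref{lem:peel}). It has no damping factor and does not need to know $\epsilon$.

\section{Theoretical results}

Sections~\ref{sec:threshold} and~\ref{sec:pr} concern an arbitrary row-stochastic $P$, which may come from either the empirical or the population EDMD matrix. Section~\ref{sec:finite} treats sampling error, and Section~\ref{sec:sketch} explains the main argument. Complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:finite}.

\subsection{The optimal leakage threshold}\label{sec:threshold}

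Define the \emph{cohesion} of the internal chain by
\begin{equation}\label{eq:kappa}
\kappa_p=\min_{S\subseteq A\subsetneq B}\ \max_{u\in A}\ \|Q[u,B\setminus A]\|_p\in[0,1].
\end{equation}
So $\kappa_1$ is the least leakage under $Q$ of a proper sub-block containing the seeds. Both $\kappa_1$ and $\kappa_\infty$ are positive exactly when all of $B$ is reachable from $S$ under $Q$, which is the reachability hypothesis of~\cite{HLCL}.

\begin{theorem}[Optimal detection]\label{thm:main}
Let $Q$ be any stochastic matrix on $B$, and put $\epsilon^\star=\kappa_1/(1+\kappa_1)$.

\smallskip\noindent\textbf{(i) Detection.} If $B$ has internal chain $Q$ and leakage $\epsilon$ in $P$, then for $p\in\{1,\infty\}$,
\[
\min_{i\in B}\phi_p(i)-\max_{j\notin B}\phi_p(j)\ \ge\ (1-\epsilon)\kappa_p-\epsilon .
\]
In particular, $\phi_1$ detects $B$ whenever $\epsilon<\epsilon^\star$.

\smallskip\noindent\textbf{(ii) Impossibility.} If $n\ge 2N-|S|$, there is a matrix $P$ in which $B$ has internal chain $Q$ and leakage $\epsilon^\star$, together with a permutation of $[n]$ that preserves $P$, fixes each seed, and maps $B$ to a set $B'\neq B$. This $P$ is the population chain of a deterministic system with a bounded orthonormal dictionary.

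\smallskip\noindent\textbf{(iii) Comparison.} For every $\alpha\in(0,1)$,
\[
\kappa_1\ge\kappa_\infty\ge\frac{1-\alpha}{\alpha}\Delta_\alpha,\qquad\text{and hence}\qquad \epsilon^\star\ge\frac{1-\alpha}{2\alpha}\Delta_\alpha .
\]
\end{theorem}

In (ii), the sets $B$ and $B'$ have the same size, seeds and leakage, and the same internal chain up to relabeling. Any rule, even one that knows $P$, misses one of the two with probability at least $1/2$. Thus $\epsilon<\epsilon^\star$ is the weakest leakage bound depending only on the internal chain and the seeds, as \eqref{eq:old} does, under which a detection theorem can hold. This is a worst-case statement: a particular matrix with larger leakage may still allow detection.

\subsection{Exact detection conditions for PageRank}\label{sec:pr}

We next determine how far PageRank itself can go. For $\epsilon\in[0,1)$ and $\eta\in[0,1]$, let $\mathcal C(Q,\epsilon,\eta)$ be the set of stochastic matrices on $[n]$ in which $B$ has internal chain $Q$ and leakage at most $\epsilon$, and $P(w,B)\ge\eta$ for all $w\notin B$. These are the data about $P$ that enter~\cite[Theorem~3]{HLCL}. For $i\in B$ put
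\[
\beta=\alpha(1-\epsilon),\qquad R=(I-\beta Q)^{-1},\qquad m_i=\min_{u\in B}R[u,i],\qquad
z_i=\frac{(1-\beta)(1-\alpha\eta m_i)}{1-\beta+\alpha\eta}.
\]

\begin{theorem}[Worst-case PageRank gap]\label{thm:ppr}
For every probability vector $s$ and all $i\in B$, $j\notin B$, the minimum of $\pi(i)-\pi(j)$ over $\mathcal C(Q,\epsilon,\eta)$ is
\begin{equation}\label{eq:gap}
(1-\alpha)\Bigl[\sum_{u\in B}s_uR[u,i]+s(B^c)-s_j\Bigr]-z_i\Bigl[\frac{\alpha\epsilon}{1-\beta}s(B)+s(B^c)\Bigr].
\end{equation}
Hence detection holds for every matrix in the class if and only if the following holds for all $i\in B$.

\smallskip\noindent\textbf{(i) Standard PR.} $\ (1-\alpha)\bigl[\sum_{u\in B}R[u,i]+n-N-1\bigr]>z_i\bigl[\frac{\alpha\epsilon N}{1-\beta}+n-N\bigr]$.

\smallskip\noindent\textbf{(ii) PPR.} $\ (1-\alpha)q^\beta(i)>\alpha\epsilon z_i$.
\end{theorem}

With no information about the rows outside $B$, we have $\eta=0$ and $z_i=1$, and (ii) becomes
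\[
\epsilon<\frac{1-\alpha}{\alpha}\,\Delta_{\alpha(1-\epsilon)}.
\]
The factor $4$ in \eqref{eq:old} is thus replaced by a shift of the damping factor. The dependence on the smallest PPR score cannot be removed without changing the ranking.

\subsection{Finite-sample guarantees}\label{sec:finite}

From here on, $\epsilon$, $Q$, $\kappa_p$ and $\Delta:=\Delta_{1/2}$ refer to the population chain $P=\mathcal R(K^\tp)$. Put
\[
r=\min\Bigl\{1,\min_{u\in B}r_u\Bigr\},\qquad g=(1-\epsilon)\kappa_1-\epsilon=(1+\kappa_1)(\epsilon^\star-\epsilon),
\]
and assume $r>0$. We call $g$ the \emph{margin}. We only need concentration of scalar averages.

\begin{assumption}\label{ass}
There is $\sigma>0$ such that each entry $Z$ of $\hat G-G$ and of $\hat H-H$ satisfies $\Pb(|Z|>t)\le4\exp(-Mt^2/\sigma^2)$ for all $t>0$.
\end{assumption}

If $|\psi_u|\le D$ for all $u$, this holds in each of the following cases (Appendix~\ref{app:conc}):
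\begin{itemize}
\item independent pairs, with $\sigma=2D^2$;
\item one stationary trajectory of a Markov chain with mixing time $t_{\rm mix}$, with $\sigma=12D^2\sqrt{t_{\rm mix}}$;
\item one stationary trajectory of a map modeled by a Young tower with exponential tails, if the observables are $\Lambda$-Lipschitz, with $\sigma=CD\Lambda$ and $C$ depending only on the system.
\end{itemize}

\begin{theorem}[End-to-end detection]\label{thm:upper}
Under Assumption~\ref{ass}, let $\rho\in(0,1)$ and $\tau=\sigma\sqrt{\log(8n^2/\rho)/M}$. Algorithm~\ref{alg} returns $B$ with probability at least $1-\rho$ in each of the following cases.

\smallskip\noindent\textbf{(i) Small leakage.} We have $\epsilon\le\Delta/4$, $p=\infty$, and
\[
M\ge\frac{1024\,\sigma^2\,\Gamma_\infty^2}{r^2\Delta^2}\log\frac{8n^2}{\rho},\qquad
\Gamma_\infty=\min\Bigl\{\|G^{-1}\|_\infty,\ \frac{5\sqrt N}{\lmin}\Bigr\}.
\]
\noindent\textbf{(ii) Up to the threshold.} We have $\epsilon<\epsilon^\star$, $p=1$, and
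\[
M>\frac{64\,\sigma^2N^2\,\Gamma_1^2}{r^2g^2}\log\frac{8n^2}{\rho},\qquad
\Gamma_1=\min\Bigl\{\|G^{-1}\|_\infty,\ \frac{2+4\epsilon/g}{\lmin}\Bigr\}.
\]
\end{theorem}

The leakage hypothesis of~\cite[Corollary~4.1]{HLCL} implies $\epsilon<\Delta/4$, so (i) applies whenever that corollary does. The corollary asks for at least a constant times $D^4n^3\log(n/\rho)/(\lmin r^{(0)}_{\min}\Delta)^2$ samples, where $r^{(0)}_{\min}\le\min_{u\in B}r_u$. For an orthonormal dictionary, $\Gamma_1=\Gamma_\infty=1$.

For the lower bounds, a \emph{standard system} is a deterministic map with bounded Koopman operator and an orthonormal dictionary with $|\psi_u|\le1$, observed through independent pairs. A \emph{rule} may be randomized and may use the raw pairs, the dictionary, $\mu$, $S$ and $N$.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $N\ge2$ and $n\ge4N$. There is an absolute constant $c>0$ for which the following hold.

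\smallskip\noindent\textbf{(i)} Let $0<r_0\le1/2$ and $0<\Delta_0\le1/(2N)$. A rule that returns $B$ with probability at least $2/3$ for all standard systems with $\epsilon=0$, $r\ge r_0$ and $\Delta\ge\Delta_0$ needs
\[
M\ge\frac{\log(n-N+1)}{32\,r_0^2\Delta_0^2}.
\]
\noindent\textbf{(ii)} Let $0<g_0\le c/\log N$. A rule that returns $B$ with probability at least $2/3$ for all standard systems with $r\ge1/2$ and $g\ge g_0$ needs
\[
M\ge\frac{c}{g_0^2}\Bigl(N\log\frac nN+\frac{N^2}{\log^2N}\Bigr).
\]
\end{theorem}

For standard systems in these parameter ranges, the minimax sample complexity under small leakage is therefore of order $\log n/(r_0\Delta_0)^2$. On the full range of leakage, the powers of $N$ and $g$ in Theorem~\ref{thm:upper}(ii) are optimal. The next result shows that no sharper analysis of EDMD+PPR could give such bounds.

\begin{theorem}[Sample complexity of EDMD+PPR]\label{thm:quadratic}
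\textbf{(i)} Suppose the pairs are independent, $|\psi_u|\le D$ and $\epsilon\le\Delta/4$. Then EDMD+PPR with $\alpha=1/2$ detects $B$ with probability at least $1-\rho$ if
\[
M>\frac{512\,D^4n^2}{\lmin^2r^2\Delta^2}\log\frac{4N}{\rho}.
\]
\textbf{(ii)} For each $n\ge5$ there is a standard system with $N=3$, $\Delta=1/4$, $\epsilon=1/50$ and $r=1/2$ with the following property. If $n\to\infty$, $M/(n\log n)\to\infty$ and $M\le n^2/16$, then with probability tending to one EDMD+PPR fails for all $\alpha\in(0,1)$ at once.
\end{theorem}

\subsection{Sketch of proof for Theorem~\ref{thm:main}}\label{sec:sketch}

A point outside $B$ is cheap to omit, because $B$ itself omits it. A set that omits a point of $B$ meets $B$ in a proper sub-block, and so it pays for a cut inside $B$. This gives the following lemma.

\begin{lemma}[Separation]\label{lem:sep}
For any row-stochastic $P$ and $p\in\{1,\infty\}$,
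\[
\max_{j\notin B}\phi_p(j)\le L_p(B),\qquad
\min_{i\in B}\phi_p(i)\ge\min_{S\subseteq A\subsetneq B}\max_{u\in A}\|P[u,B\setminus A]\|_p .
\]
\end{lemma}

Part (i) follows. For (ii), we take the weakest cut $(A,B\setminus A)$ and attach a second copy of $B\setminus A$ to $A$. After normalization, a row that sent mass $\kappa_1$ across the cut sends $\kappa_1/(1+\kappa_1)$ to each copy, and nothing distinguishes the copies. For (iii), all PPR mass beyond a cut must have crossed it. A lower bound on every score then forces a heavy edge across every cut.

\section{A worked example}\label{sec:example}

Let $B=\{1,\dots,N\}$ and $S=\{1\}$. From $i<N$ let $Q$ move to $i+1$ or to $1$ with probability $1/2$ each, and from $N$ let it move to $1$. This models a hierarchy in which each observable is coupled to the next one and to the seed. Every proper sub-block containing $1$ contains some $i<N$ but not $i+1$, and the sub-block $\{1\}$ leaks exactly $1/2$. Hence $\kappa_1=\kappa_\infty=1/2$, and $\epsilon^\star=1/3$ for every $N$.

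Now let each row of $B$ leak $\epsilon$ to one outside point $j$, and let all outside points move to $1$. The PPR vector satisfies
\[
\pi(N)=\Bigl(\frac{\alpha(1-\epsilon)}2\Bigr)^{N-1}\pi(1),\qquad \pi(j)\ge\alpha\epsilon\,\pi(1).
\]
So PPR fails for every $\alpha$ once $\epsilon\ge2^{1-N}$. For $N=21$, it fails at leakage $10^{-6}$, while peeling succeeds at every leakage below $1/3$.

The sample bounds also differ exponentially. If $\epsilon\le1/5$ then $g\ge1/5$, and Theorem~\ref{thm:upper}(ii) needs $O(N^2\log n)$ samples for fixed $\sigma,\lmin,r,\rho$. Since $\Delta\le4^{1-N}$, the bound of~\cite{HLCL} is at least of order $16^Nn^3\log n$ even when $\epsilon=0$.

\section{Conclusions}

Seeded detection of a nearly invariant sub-dictionary has an exact leakage threshold for every internal chain, and peeling attains it. With a sparse estimation step, the number of samples grows only logarithmically in the dictionary size, also for mixing trajectory data. Three matters remain open. The bounds of Theorems~\ref{thm:upper}(ii) and~\ref{thm:lower}(ii) differ by logarithmic factors, and we do not claim optimal dependence on the conditioning of $G$ or on the mixing time. Without seeds, we have the exact condition for standard PR but not the optimal threshold over all methods. Finally, our results are theoretical, and we have not compared the algorithms numerically.

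\appendix

\section{Proofs}\label{app:proofs}

\emph{Goal.} This appendix proves that Step~3 is correct and establishes Theorems~\ref{thm:main} and~\ref{thm:ppr}.

\emph{Strategy.} The statements about omission scores use only that $\|P[u,T]\|_p$ increases with $T$. The counterexamples are built as matrices and then realized as dynamical systems. For PageRank we exhibit an extremal matrix and verify it through its value function.

\subsection{Omission scores}

\begin{lemma}[Peeling]\label{lem:peel}
Step~3 of Algorithm~\ref{alg} computes $\phi_p(v)$ in $O(n^2)$ operations for each $v\notin S$.
\end{lemma}

\begin{proof}
Let $A_0\supset A_1\supset\cdots$ be the sets visited and let $u_t\in A_t$ be the chosen points. Each $A_t$ is admissible in \eqref{eq:score}, so the output is at least $\phi_p(v)$. Let $A$ be any admissible set. The last chosen point is a seed, so there is a first $t$ with $u_t\in A$. Then $A\subseteq A_t$, and
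\[
L_p(A)\ge\|P[u_t,A^c]\|_p\ge\|P[u_t,A_t^c]\|_p=L_p(A_t).
\]
So the output is at most $\phi_p(v)$. There are at most $n$ deletions, and after each one the numbers $\|P[u,A_t^c]\|_p$ are updated by one addition or comparison per row.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For $j\notin B$, the set $B$ is admissible for $\phi_p(j)$. For $i\in B\setminus S$, let $A'$ be admissible for $\phi_p(i)$ and put $A=A'\cap B$. Then $S\subseteq A\subsetneq B$, and $B\setminus A$ is disjoint from $A'$. Hence $L_p(A')\ge\max_{u\in A}\|P[u,B\setminus A]\|_p$. Seeds have infinite score.
\end{proof}

\subsection{Realizing a matrix by a dynamical system}

Let $W$ be a real $n\times n$ matrix with $\|W\|_\infty\le1$. For $x,y\in\{\pm1\}^n$ put
\[
p_W(y\mid x)=\prod_{u=1}^n\frac{1+y_u(Wx)_u}{2}.
\]
This is a probability distribution in $y$ with mean $Wx$. For each $x$, split $[0,1)$ into intervals of lengths $p_W(y\mid x)$, and let $f_W(x,t)$ be the label $y$ of the interval containing $t$.

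\begin{lemma}[Realization]\label{lem:real}
Let $U:[0,1)\to[0,1)$ preserve Lebesgue measure. On $\{\pm1\}^n\times[0,1)$ with the uniform measure $\mu$, the map $F(x,t)=(f_W(x,U(t)),t)$ and the dictionary $\psi_u(x,t)=x_u$ form a standard system with $K^\tp=W$.
\end{lemma}

\begin{proof}
Clearly $G=I$ and $|\psi_u|=1$. Given $x$, the vector $y=f_W(x,U(t))$ has law $p_W(\cdot\mid x)$, so $H[v,u]=\E[x_vy_u]=W[u,v]$. For measurable $E\subseteq[0,1)$ we have $F_\#\mu(\{y\}\times E)\le|E|=2^n\mu(\{y\}\times E)$. Thus $F_\#\mu\le2^n\mu$, and $\mathcal K$ is bounded on $L^2(\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (i).} We have $L_p(B)\le\epsilon$, and $P[u,v]\ge(1-\epsilon)Q[u,v]$ for $u,v\in B$. Apply Lemma~\ref{lem:sep}.

\emph{Part (ii).} Let $A$ attain the minimum in \eqref{eq:kappa} for $p=1$. Put $C=B\setminus A$ and $c_u=Q(u,C)\le\kappa_1$ for $u\in A$. Since $|C|\le N-|S|\le n-N$, there is a copy $C'=\{v':v\in C\}$ of $C$ inside $B^c$. Let $\iota$ exchange $v$ and $v'$ for each $v\in C$ and fix all other points. Define $P$ as follows, with unlisted entries zero.
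\begin{itemize}
\item For $u\in A$, set $P[u,v]=Q[u,v]/(1+c_u)$ for $v\in B$, and $P[u,v']=P[u,v]$ for $v\in C$.
\item For $u\in C$, set $P[u,v]=(1-\epsilon^\star)Q[u,v]$ for $v\in B$, and $P[u,u']=\epsilon^\star$.
\item For $u\in C$, set $P[u',w]=P[u,\iota(w)]$ for all $w$.
\item Every remaining point moves to a fixed seed.
\end{itemize}
Every row sums to one, and $P[\iota(u),\iota(w)]=P[u,w]$ for all $u,w$. The internal chain of $B$ is $Q$. A row $u\in A$ leaks $c_u/(1+c_u)\le\epsilon^\star$, and a row $u\in C$ leaks $\epsilon^\star$. The permutation $\iota$ fixes $S\subseteq A$ and maps $B$ to $A\cup C'\ne B$. Finally, apply Lemma~\ref{lem:real} with $W=P$.

\emph{Part (iii).} Fix $S\subseteq A\subsetneq B$. Put $C=B\setminus A$, $w=\max_{u\in A,v\in C}Q[u,v]$ and $q=q^\alpha$. Since $C$ contains no seed, summing $q^\tp=(1-\alpha)s^\tp+\alpha q^\tp Q$ over $C$ gives
\[
q(C)=\alpha\sum_{u\in B}q(u)Q(u,C)\le\alpha q(C)+\alpha|C|w .
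\]
As $q(C)\ge|C|\Delta_\alpha$, we get $w\ge(1-\alpha)\Delta_\alpha/\alpha$. Minimizing over $A$ bounds $\kappa_\infty$. The remaining claims follow from $\|\cdot\|_1\ge\|\cdot\|_\infty$ and $\kappa_1\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:ppr}}

\emph{Step 1: an extremal matrix.} Choose $u_0\in B$ with $R[u_0,i]=m_i$. Let $P^\star\in\mathcal C(Q,\epsilon,\eta)$ be the chain in which each $u\in B$ follows $Q$ with probability $1-\epsilon$ and otherwise moves to $j$, while each $w\notin B$ moves to $u_0$ with probability $\eta$ and otherwise to $j$. Define $V\in\mathbb R^n$ by
\[
V_j=-\frac{z_i}{1-\alpha},\qquad V_u=R[u,i]+\frac{\alpha\epsilon}{1-\beta}V_j\quad(u\in B),\qquad V_w=V_j+1\quad(w\notin B\cup\{j\}).
\]
The minimum of $V$ over $B$ is at $u_0$. Since $1-\beta=1-\alpha+\alpha\epsilon$,
\begin{equation}\label{eq:d}
d:=V_{u_0}-V_j=m_i+\frac{z_i}{1-\beta}=\frac{1+(1-\beta)m_i}{1-\beta+\alpha\eta}>0 .
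\end{equation}
So the minimum of $V$ over $[n]$ is at $j$. We claim that $V=\e_i-\e_j+\alpha P^\star V$. On $B$ this follows from $R\one=\one/(1-\beta)$. At $j$ it reads $-z_i=-1+\alpha\eta d$, which follows from \eqref{eq:d}. The other outside points have the same row of $P^\star$ as $j$, so there it reads $V_w=V_j+1$.

\emph{Step 2: verification.} Let $P\in\mathcal C(Q,\epsilon,\eta)$. For $u\in B$ put $\ell=P(u,B^c)\le\epsilon$. Since $V_j$ is the least entry of $V$,
\[
(PV)_u\ge(1-\ell)(QV_B)_u+\ell V_j\ge(1-\epsilon)(QV_B)_u+\epsilon V_j=(P^\star V)_u .
\]
For $w\notin B$ we have $(PV)_w\ge V_j+P(w,B)\,d\ge V_j+\eta d=(P^\star V)_w$. Hence $(I-\alpha P)V\le\e_i-\e_j$ entrywise. The matrix $(I-\alpha P)^{-1}$ is nonnegative, so
\[
\pi(i)-\pi(j)=(1-\alpha)s^\tp(I-\alpha P)^{-1}(\e_i-\e_j)\ge(1-\alpha)s^\tp V,
\]
with equality for $P^\star$. Expanding $(1-\alpha)s^\tp V$ gives \eqref{eq:gap}. Part (i) is the case $s=\one/n$. Part (ii) follows from $s(B)=1$ and $q^\beta(i)=(1-\beta)\sum_us_uR[u,i]$. \qed

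\section{Finite-sample extensions}\label{app:finite}

\emph{Goal.} This appendix verifies Assumption~\ref{ass} in the three stated cases and proves Theorems~\ref{thm:upper}--\ref{thm:quadratic}.

\emph{Strategy.} With high probability, Step~1 does not overestimate the $\ell^1$ norm of any row. Normalization therefore cannot dilute the entries inside $B$, and it suffices to estimate those entries well. Least squares lacks this property: noise in $n$ entries accumulates in the row sum, and this causes its $n^2$ sample requirement.

\subsection{Concentration}\label{app:conc}

Let $f$ be the real or imaginary part of an entry of $\hat G$ or $\hat H$. It suffices to show that $\Pb(|f-\E f|>t/\sqrt2)\le2\exp(-Mt^2/\sigma^2)$.

For independent pairs, $f$ is an average of $M$ independent terms in $[-D^2,D^2]$, and Hoeffding's inequality gives $\sigma^2=4D^4$.

For a trajectory, $f$ is a function of the $M+1$ states. Consider a Markov chain on a Polish space whose law after $t_{\rm mix}$ steps is within $1/4$ of $\mu$ in total variation, from every start. If changing state $k$ changes $f$ by at most $c_k$, then $\Pb(|f-\E f|\ge t)\le2\exp(-2t^2/(9t_{\rm mix}\sum c_k^2))$~\cite[Corollary~2.11 and Remark~2.12]{Paulin}. Here $c_k\le4D^2/M$, and half of that at the two ends. So $\sum c_k^2\le16D^4/M$, which gives $\sigma^2=144D^4t_{\rm mix}$.

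For a system modeled by a Young tower with exponential tails, there is $C_0$ such that $\E e^{f-\E f}\le\exp(C_0\sum_k\mathrm{Lip}_k(f)^2)$ for every separately Lipschitz function $f$ of finitely many consecutive states~\cite{CG}. In our case $\sum_k\mathrm{Lip}_k(f)^2\le4D^2\Lambda^2/M$, and Chernoff's bound gives $\sigma^2=32C_0D^2\Lambda^2$.

\subsection{Proof of Theorem~\ref{thm:upper}}

By a union bound over $2n^2$ entries, with probability at least $1-\rho$ every entry of $\hat G-G$ and $\hat H-H$ has modulus at most $\tau$. We work on this event.

\emph{Step 1: one row.} Fix $u\in B$. Since $G\theta_u=H\e_u$, the pair $(\theta_u,r_u)$ is feasible in Step~1 of the algorithm. Therefore $\|\hat\theta_u\|_1\le\hat t_u\le r_u$, and
\[
\|G(\hat\theta_u-\theta_u)\|_\infty\le\|\hat G\hat\theta_u-\hat H\e_u\|_\infty+\tau\|\hat\theta_u\|_1+\tau\le2\tau(1+r_u).
\]
Put $a=\theta_u/r_u$, $\hat a=\hat\theta_u/r_u$, $h=\hat a-a$, $\delta=\|h_B\|_1$ and $\omega=4\tau/r$. Then $|a_v|=P[u,v]$, $\|\hat a\|_1\le1$ and $\|Gh\|_\infty\le\omega$. In particular,
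\begin{equation}\label{eq:mono}
\hat P[u,v]\ge|\hat a_v|\ge P[u,v]-|h_v|\qquad\text{for all }v.
\end{equation}
Also $\|\hat a_B\|_1\ge1-\epsilon-\delta$, so $\|\hat a_{B^c}\|_1\le\epsilon+\delta$ and $\|h\|_1\le2(\delta+\epsilon)$. Using $h^*Gh\le\|h\|_1\|Gh\|_\infty$, we obtain
\begin{equation}\label{eq:two}
\|h\|_\infty\le\|G^{-1}\|_\infty\,\omega,\qquad \lmin\|h\|_2^2\le2(\delta+\epsilon)\,\omega .
\end{equation}

\emph{Step 2: part (i).} The bound on $M$ says that $\Gamma_\infty\omega\le\Delta/8$. Suppose $\|h\|_\infty>\Delta/8$. Then $\epsilon\le2\|h\|_2$, and always $\delta\le\sqrt N\|h\|_2$. As $N\ge2$, the second inequality of \eqref{eq:two} gives
\[
\|h\|_\infty\le\|h\|_2\le2(\sqrt N+2)\,\omega/\lmin\le5\sqrt N\,\omega/\lmin .
\]
Together with the first inequality, this gives $\|h\|_\infty\le\Gamma_\infty\omega\le\Delta/8$, a contradiction. So $\|h\|_\infty\le\Delta/8$ for each $u\in B$.

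Since $\Delta\le1/N\le1/2$, we have $\epsilon\le1/8$ and $\delta\le1/8$, so $\|\hat a\|_1\ge3/4$. For $v\notin B$ it follows that $\hat P[u,v]\le\frac43(\frac\Delta4+\frac\Delta8)=\frac\Delta2$. On the other hand, Theorem~\ref{thm:main}(iii) gives $\kappa_\infty\ge\Delta$. So for every $S\subseteq A\subsetneq B$ there are $u\in A$ and $v\in B\setminus A$ with $P[u,v]\ge7\Delta/8$, and then $\hat P[u,v]\ge3\Delta/4$ by \eqref{eq:mono}. Lemma~\ref{lem:sep}, applied to $\hat P$, shows that $\phi_\infty$ detects $B$.

\emph{Step 3: part (ii).} The bound on $M$ says that $N\Gamma_1\omega<g/2$. Suppose $\delta\ge g/2$. Then \eqref{eq:two} gives both
\[
\delta\le N\|G^{-1}\|_\infty\,\omega\qquad\text{and}\qquad \lmin\delta^2/N\le(2+4\epsilon/g)\,\delta\omega .
\]
Hence $\delta\le N\Gamma_1\omega<g/2$, a contradiction. So $\delta<g/2$ for each $u\in B$. By \eqref{eq:mono}, $\hat P(u,T)>P(u,T)-g/2$ for all $u\in B$ and $T\subseteq B$. Taking $T=B$ shows that $B$ has leakage less than $\epsilon+g/2$ in $\hat P$. Taking $T=B\setminus A$ shows that the lower bound in Lemma~\ref{lem:sep} for $\hat P$ exceeds $(1-\epsilon)\kappa_1-g/2=\epsilon+g/2$. So $\phi_1$ detects $B$. \qed

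\subsection{Proof of Theorem~\ref{thm:lower}}

We use the systems of Lemma~\ref{lem:real} with $S=\{1\}$.

\emph{Step 1: removing the auxiliary coordinate.} For an integer $T$, let $U(t)=Tt+\xi_{\lfloor Tt\rfloor}\bmod1$, where $\xi_0,\dots,\xi_{T-1}$ are independent and uniform on $[0,1)$. Every such $U$ preserves Lebesgue measure. Except with probability at most $M^2/T$, the sampled values $t^{(m)}$ lie in distinct intervals $[k/T,(k+1)/T)$. Given such values, the $U(t^{(m)})$ are independent and uniform. Average the success probability of a rule over $\xi$ and let $T\to\infty$. We obtain a randomized rule, which generates the $t^{(m)}$ itself, with the same guarantee in the following model: one observes $M$ independent pairs $(x,y)$ with $x$ uniform on $\{\pm1\}^n$ and $y\sim p_W(\cdot\mid x)$. We prove the bounds in this model.

\emph{Step 2: a Fano bound.} Let $\|W_0\|_\infty\le1/2$, and let $W_j=W_0+b\,\e_1\one_{C_j}^\tp$ for $J\ge4$ sets $C_j$ of size $k$, with $\|W_j\|_\infty\le1$. For signs with means $m$ and $m_0$, the Kullback--Leibler divergence is at most the $\chi^2$ divergence $(m-m_0)^2/(1-m_0^2)$. So the divergence of the data under $W_j$ from the data under $W_0$ is at most $\frac43Mkb^2$. By Fano's inequality, identifying $j$ with probability $2/3$ requires $\frac23\log J\le\frac43Mkb^2+\log2$, and hence
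\begin{equation}\label{eq:fano}
M\ge\frac{\log J}{8kb^2}.
\end{equation}

\emph{Step 3: part (i).} Put $w=2\Delta_0\le1/N$. For $N\le j\le n$ let $B_j=\{1,\dots,N-1,j\}$. In $P_j$, the seed moves to each other point of $B_j$ with probability $w$ and otherwise stays, and all other points are absorbing. Let $W_j=r_0P_j$. Then $\epsilon=0$, $r=r_0$ and $\Delta=w/(1+(N-1)w)\ge\Delta_0$. Apply \eqref{eq:fano} with $C_j=\{j\}$, $b=2r_0\Delta_0$ and $J=n-N+1$.

\emph{Step 4: the first term in (ii).} Let $k=N-1$, and choose $J=\lfloor n/N\rfloor\ge4$ disjoint sets $C_j\subseteq[n]\setminus\{1\}$ of size $k$. Let the chain run around a directed cycle on each $C_j$, and make the remaining non-seed points absorbing. In $P_j$, the seed moves to each point of $C_j$ with probability $g_0/k$ and otherwise stays. Let $W_j=P_j/2$ and $B_j=\{1\}\cup C_j$. In \eqref{eq:kappa}, any $A\ne\{1\}$ cuts the cycle and has value $1$. Therefore
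\begin{equation}\label{eq:cycle}
\kappa_1=Q(1,C_j).
\end{equation}
Here $\epsilon=0$, so $g=g_0$. Now \eqref{eq:fano} with $b=g_0/(2k)$ gives $M\ge k\log J/(2g_0^2)\ge N\log(n/N)/(8g_0^2)$.

\emph{Step 5: priors for the second term in (ii).} By Step~4 we may assume that $N$ exceeds an absolute constant. Below, $o(1)$ refers to $N\to\infty$ and is uniform in the other parameters. There is an absolute $c_0>0$ such that for each even $L\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and
\[
\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_0/L
\]
(\cite[Lemma~1]{CL} and Bernstein's asymptotic formula stated after it). Take $L=2\lceil\log N\rceil$ and $a=3Lg_0/(c_0k)$. If $c$ is small enough, then $2ka\le1/2$.

Under hypothesis $j\in\{1,2\}$, draw a vector $\vartheta$ with independent coordinates: $\vartheta_v/a\sim\nu_1$ on $C_j$, $\vartheta_v/a\sim\nu_0$ on $C_{3-j}$, and $\vartheta_v=0$ elsewhere. Let row $1$ of $W$ be $(\e_1+\vartheta)^\tp/2$, and keep the other rows from Step~4. Then $\|\vartheta\|_1\le1/2$ and $r\ge1/2$. Only the seed leaks from $B_j$, and \eqref{eq:cycle} still holds. So the margin of $B_j$ is
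\[
g=\frac{\|\vartheta_{C_j}\|_1-\|\vartheta_{C_{3-j}}\|_1}{1+\|\vartheta\|_1}.
\]
The numerator has mean at least $3g_0$ and variance at most $2ka^2=O(g_0^2L^2/k)$. By Chebyshev's inequality, $g\ge g_0$ with probability $1-o(1)$. The rule thus identifies $j$ with probability at least $2/3-o(1)$ under each hypothesis. Hence the two laws of the data are at total variation distance at least $1/3-o(1)$.

\emph{Step 6: the two laws are close.} Suppose $Ma^2\le1/100$. Densities below are relative to the uniform measure. Let $\zeta\in\{\pm1\}^n$ have density $f_\vartheta(\zeta)=1+\langle\vartheta,\zeta\rangle$, let $\chi$ be an independent uniform sign, and put $x=\chi\zeta$. Then $x$ is uniform and $\E[\chi\mid x]=\langle\vartheta,x\rangle$. Let $y_1$ equal $x_1$ or $\chi$ according to a fair coin, and draw the other $y_u$ from their known conditional laws. This produces a pair from our model without using $\vartheta$. It therefore suffices to compare the two laws of $M$ samples from $f_\vartheta$.

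Let $\tilde f_\vartheta(\zeta)=\prod_v(1+\vartheta_v\zeta_v)$. Since $f_\vartheta\ge1/2$ and $\|\vartheta\|_2^2\le a/2\le1$, Parseval's identity on the cube gives
\[
\mathrm{KL}(\tilde f_\vartheta\,\|\,f_\vartheta)\le2\|\tilde f_\vartheta-f_\vartheta\|_{L^2}^2
=2\Bigl(\prod_v(1+\vartheta_v^2)-1-\|\vartheta\|_2^2\Bigr)\le2\|\vartheta\|_2^4\le\frac{a^2}2 .
\]
By Pinsker's inequality, replacing $f_\vartheta$ by $\tilde f_\vartheta$ changes each of the two laws by at most $a\sqrt M/2\le1/20$ in total variation.

After this replacement, the vectors $(\zeta_v^{(m)})_{m\le M}$ are independent over $v$ under each hypothesis. For $v\in C_1\cup C_2$ their densities are $\int\prod_m(1+at\zeta_v^{(m)})\,d\nu_i(t)$ with $i\in\{0,1\}$, and for other $v$ they are uniform. By Parseval's identity and moment matching, the squared $L^2$ distance between the densities for $i=0$ and $i=1$ is at most
\[
4\sum_{l>L}\binom Ml a^{2l}\le4\sum_{l>L}100^{-l}\le100^{-L}.
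\]
So the original laws are at distance at most $1/10+2k\cdot10^{-L}=1/10+o(1)$. For large $N$ this contradicts Step~5. Hence $M>1/(100a^2)$, which is at least an absolute constant times $N^2/(g_0\log N)^2$. Averaging this bound with that of Step~4 proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:quadratic}}

We use two standard inequalities. First, the mean $z$ of $M$ independent centered vectors of Euclidean norm at most $b$ satisfies $\Pb(\|z\|_2\ge t)\le2\exp(-Mt^2/(2b^2))$~\cite[Theorem~3.5]{Pinelis}. Second, the matrix Chernoff bounds~\cite[Theorem~1.1]{Tropp} give, for $0<t<1$,
\begin{align*}
\Pb\bigl(\lambda_{\min}(\hat G)\le(1-t)\lmin\bigr)&\le n\exp\bigl(-t^2M\lmin/(2nD^2)\bigr),\\
\Pb\bigl(\|\hat G\|_2\ge(1+t)\|G\|_2\bigr)&\le n\exp\bigl(-t^2M\|G\|_2/(3nD^2)\bigr).
\end{align*}
In this subsection $\hat\theta_u=\hat G^{-1}\hat H\e_u$, and $\hat P$ and $\hat\pi$ are the chain and the PPR vector of EDMD+PPR.

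\emph{Part (i).} For $u\in B$ put $h_u=(\hat\theta_u-\theta_u)/r_u$. Then $h_u=\hat G^{-1}z_u$, where $z_u$ is the sample mean of
\[
\Psi(x)^*\bigl(\psi_u(y)-\Psi(x)\theta_u\bigr)/r_u .
\]
These vectors are centered and have norm at most $2\sqrt nD^2/r$. Since $\lmin\le D^2$, the bound on $M$ gives $\lambda_{\min}(\hat G)\ge\lmin/2$ with probability at least $1-\rho/2$. So with probability at least $1-\rho$, for all $u\in B$,
\[
\|h_u\|_1\le\frac{2\sqrt n}{\lmin}\|z_u\|_2\le\frac{4nD^2}{r\lmin}\sqrt{\frac{2\log(4N/\rho)}{M}}<\frac\Delta4 .
\]
We finish with the normalization and resolvent argument of~\cite{HLCL}, restricted to the rows in $B$. Extend $q=q^{1/2}$ and $Q$ by zeros to $[n]$. For $u\in B$, row $u$ of $\hat P$ is within $2\|h_u\|_1$ in $\ell^1$ of row $u$ of $P$, which is within $2\epsilon$ of row $u$ of $Q$. The identity
\[
(\hat\pi-q)^\tp=\tfrac12\,q^\tp(\hat P-Q)\bigl(I-\tfrac12\hat P\bigr)^{-1}
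\]
gives $\|\hat\pi-q\|_1\le2\epsilon+2\max_{u\in B}\|h_u\|_1<\Delta$. For $i\in B$ and $j\notin B$ we conclude that $\hat\pi(i)-\hat\pi(j)\ge\Delta-\|\hat\pi-q\|_1>0$.

\emph{Part (ii).} Apply Lemma~\ref{lem:real} to the matrix $W$ whose first row is $0.49\,\e_2^\tp+0.01\,\e_4^\tp$, whose rows $2$ and $3$ are $\e_3^\tp$, and whose other rows are $\e_4^\tp$. Take $S=\{1\}$ and $B=\{1,2,3\}$. Then $\epsilon=1/50$, $r=1/2$ and $q^{1/2}=(\frac12,\frac14,\frac14)$.

Since $M/(n\log n)\to\infty$, we have $\|\hat G-I\|_2\to0$ in probability. For $u\ge2$, the coordinate $y_u$ is an exact copy of $x_3$ or $x_4$, so EDMD recovers these rows exactly whenever $\hat G$ is invertible. Writing $p_v=\hat P[1,v]$, the PPR equations then give
\[
\hat\pi(3)=\frac{\alpha\hat\pi(1)}{1-\alpha}\,(p_3+\alpha p_2),\qquad
\hat\pi(4)=\frac{\alpha\hat\pi(1)}{1-\alpha}\Bigl(p_4+\alpha\sum_{v>4}p_v\Bigr),
\]
with $\hat\pi(1)>0$. It suffices to show that, with probability tending to one, $p_4>p_3$ and $\sum_{v>4}p_v>p_2$.

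Let $\zeta=y_1-0.49x_2-0.01x_4$. Then $\E[\zeta\mid x]=0$, $\E\zeta^2\le1$ and $\frac12\le|\zeta|\le\frac32$. We have $h:=\hat\theta_1-\theta_1=\hat G^{-1}z$, where $z=M^{-1}\sum_m\zeta^{(m)}x^{(m)}$ and $\E\|z\|_2^2\le n/M$. So $\|h\|_2\to0$ in probability. With probability tending to one, this gives $p_4>p_3$ and $|(\hat\theta_1)_2|<1$. Moreover,
\[
\|h-z\|_1\le\sqrt n\,\|\hat G^{-1}-I\|_2\|z\|_2=o_{\Pb}(n/\sqrt M).
\]
The coordinates $x_v$ with $v>4$ are jointly independent of $\zeta$. Given the $\zeta^{(m)}$, the $z_v$ with $v>4$ are therefore independent and identically distributed Rademacher sums. Their second moment $m_2$ lies in $[\frac1{4M},\frac9{4M}]$, and their fourth moment is at most $3m_2^2$. By H\"older's inequality, their absolute first moment is at least $\sqrt{m_2/3}\ge1/\sqrt{12M}$. Chebyshev's inequality now gives $\sum_{v>4}|z_v|\ge(1-o_{\Pb}(1))\,n/\sqrt{12M}$. Hence, with probability tending to one,
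\[
\sum_{v>4}|(\hat\theta_1)_v|=\sum_{v>4}|h_v|\ge\frac{n}{4\sqrt M}\ge1>|(\hat\theta_1)_2| ,
\]
which is the second required inequality. \qed

\end{document}
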